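# Smooth vs. likelihood estimation in power series mixtures: removal of the moment condition, efficiency, and a tail threshold in the Poisson case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical nonparametric Bayesian (ENB) estimator of Patilea and Rolin is a finite mixture of conjugate priors fitted by maximum likelihood. They proved that it is an asymptotic maximum likelihood estimator if $E[X\ln(X+1)]<\infty$. They conjectured that it estimates the mixture probabilities as efficiently as the nonparametric maximum likelihood estimator (MLE). We consider infinitely divisible power series families on their whole parameter interval, assumed open on the right. Suppose that there are at least as many components as the MLE has atoms, and that their range covers a fixed multiple of the largest observation. We show that, in every sample, the ENB estimator then loses a bounded amount of log-likelihood per atom of the MLE. This removes the moment condition.

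In the second part the model is well specified and the mixing distribution satisfies a richness condition, which holds whenever it has an absolutely continuous part. We prove the conjecture for all the above families when the tails are stretched exponential. For Poisson mixtures, with the number of components chosen by Akaike's criterion, a moment of order $\alpha>1/2$ suffices. For every $\alpha<1/2$ we give an example with a finite moment of order $\alpha$ in which this estimator is not $\sqrt n$-consistent, although the MLE is efficient.

## 1 Introduction

Since Simar (1976), maximum likelihood has been the usual nonparametric method for fitting mixtures to counts. Its solution is discrete, which is inconvenient when the mixing distribution is believed to have a density.

Let $p_\theta(k)$, $\theta\in\Theta$, be a family of power series distributions (PSD's), and write $p_Q(k)=\int p_\theta(k)\,Q(d\theta)$. The observations $X_1,\dots,X_n$ are independent with distribution $\mathbf q=(q_k)_{k\ge0}$, which need not be a mixture. Patilea, Rolin (1995), referred to as PR, estimate $Q$ by maximizing the likelihood over certain finite mixtures of conjugate priors. Their main result, Proposition 3.3, states that this ENB estimator is an asymptotic MLE (AMLE), and hence consistent, if $E[X_1\ln(X_1+1)]<\infty$. Kim (2026) recently obtained rates for a different gamma mixture estimator in the Poisson case, assuming that the true mixing distribution is a gamma mixture of fixed shape.

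In section 2 we replace the limiting argument of PR by an inequality valid for every sample. It gives the AMLE property for every $\mathbf q$. We use the whole parameter interval, assumed open on the right, and we need explicit lower bounds on the two tuning parameters. The number of components recommended by PR is admissible.

Section 3 concerns the conjecture of PR that the ENB estimator of $q_k$ is as efficient as the MLE. For the Poisson MLE, Lambert, Tierney (1984) obtained the same limit law as for the sample proportions. They assumed an infinite support with a known upper bound, and a condition at the origin. Milhaud, Mounime (1995) and Böhning, Patilea (2005) extended this to PSD's. For compactly supported mixing distributions, Balabdaoui, Besdziek, Wang (2025) obtained a nearly parametric Hellinger rate for the MLE and parametric rates for modifications of it. Under a richness condition H3 and a stretched exponential moment, we prove that both the ENB estimator and the MLE are within $o_P(n^{-1/2})$ of the sample proportions in total variation. Bounded support and a condition at the origin are not needed.

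Section 4 treats Poisson mixtures with heavy tails, again under H3. The closest work is Han, Martínez León, Qian (2026). For an arbitrary mixing distribution they bound the local squared Hellinger error of an approximate MLE by a multiple of $n^{-1}\ln^5n$ plus its average log-likelihood deficit. We borrow their method of local perturbation. Their bound does not give a limit law, and our bound on the total deficit of the ENB estimator grows like a power of $n$. With Akaike's choice of the number of components, we show that the conjecture holds under a moment of order greater than $1/2$ and can fail under any moment of smaller order.

## 2 The ENB estimator as an AMLE

Let $a(\theta)=\sum_k a_k\theta^k$ have radius of convergence $R\in(0,\infty]$, and put $p_\theta(k)=a_k\theta^k/a(\theta)$. Throughout, $\Theta=[0,R)$, $a(\theta)\to\infty$ as $\theta\uparrow R$, and the following hypothesis of PR holds.

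**H1:** *$b(\theta)=\ln a(\theta)=\sum_{j\ge1}b_j\theta^j$ on $\Theta$, with $b_1>0$ and all $b_j\ge0$.*

The Poisson, negative binomial and Hermite families qualify. H1 implies $a_k\ge b_1^k/k!$. The mean $m(\theta)=\theta b'(\theta)$ satisfies $m\ge b$ and increases from $0$ to $\infty$.

Denote by $p_{n,k}$ the sample proportions, by $M_n$ the largest observation, and by $K(n)$ the number of distinct observations. Put
$$\mathcal L(Q)=\sum_{i=1}^n\ln p_Q(X_i),\qquad \bar p(k)=\sup_\theta p_\theta(k).$$
We use the notation $p_\sigma$ also for signed measures $\sigma$. The MLE $\hat Q_{MLE}$ exists and has $r_n\le(\lfloor M_n/2\rfloor+1)\wedge K(n)$ atoms. It satisfies
$$\sum_{i=1}^n p_\theta(X_i)/p_{\hat Q_{MLE}}(X_i)\le n,\qquad\theta\in\Theta,\tag{2.1}$$
with equality at the atoms (Lindsay (1983); PR, section 2).

Let $D(u,s)$, $u,s>0$, be the distribution with density proportional to $\theta^{s-1}e^{-ub(\theta)}$. Fix $u_0,s_0>0$ and choose $t_n\in\Theta$ with
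$$m(t_n)\ge(1+4u_0)M_n.\tag{2.2}$$
A *component* is a measure
$$\frac\nu n\,D(u,s),\qquad u=u_0+\nu,\quad s=s_0+\nu y,\quad \nu>0,\quad 0\le y\le m(t_n).$$
We call $\nu$ its *size*, $\mu=s/u$ its *mean* and $m^{-1}(\mu)$ its *centre*. Let $\mathcal P_L$ be the set of probabilities that are sums of at most $L$ components. The ENB estimator $\hat Q_{ENB}$ is any maximizer of $\mathcal L$ over $\mathcal P_{L(n)}$; this is definition (3.8) of PR. We consider two rules for $L(n)$:

* **(S)** $L(n)=(\lfloor M_n/2\rfloor+1)\wedge K(n)$, the support bound recommended by PR;
* **(A)** $L(n)$ maximizes $\max_{\mathcal P_L}\mathcal L-2L$, which is Akaike's criterion.

The deficit of the estimator is
$$\Delta_n=\mathcal L(\hat Q_{MLE})-\mathcal L(\hat Q_{ENB})\ge0.$$
The estimator is an AMLE if $\Delta_n/n\to0$ a.s. The target of estimation is defined as in PR.

**H2:** *There is a unique probability $Q_0$ on $\Theta$ with $\liminf_{j}\sum_{k\le j}q_k\ln(p_Q(k)/p_{Q_0}(k))<0$ for every probability $Q\ne Q_0$.*

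Under H2, every sequence of AMLE's converges weakly to $Q_0$ a.s. (PR, Proposition 2.5; see also Pfanzagl (1988)). Since H1 implies identifiability, H2 holds whenever $\mathbf q=p_{Q_0}$.

We first collect some properties of $D(u,s)$. All lemmas are proved in the Appendix. The letters $C,c$ denote positive constants that may change from line to line.

**LEMMA 2.1** *a) If $x\ge0$ and $s=s_0\vee ux$, then*
$$\int(x\ln\theta-b(\theta))\,dD(u,s)\ge\sup_\theta\,(x\ln\theta-b(\theta))-(1\vee s_0)/u.$$

*b) $D(\beta u,\beta s)\ge\beta D(u,s)$ for $0<\beta\le1$.*

*c) $D(u,s)$ increases stochastically with $s$. If $u\ge1$ and the centre $\vartheta$ lies in a fixed compact subset of $(0,R)$, the density of $x=\ln(\theta/\vartheta)$ is at most $C\sqrt u\,e^{-cu(x^2\wedge|x|)}$.*

The next lemma bounds the cost of replacing atoms by components. Put $c_0=1+4(1\vee s_0)$.

**LEMMA 2.2** *Let $Q=G+H$ be a probability, where $G$ is a discrete measure with $r\le n$ atoms and mass at least $1/2$, and $H$ is a sum of $j\ge0$ components. Then some $Q'\in\mathcal P_{r+j}$ satisfies $\mathcal L(Q')\ge\mathcal L(Q)-c_0r$.*

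**PROPOSITION 2.3** *Assume H1 and (2.2).*

*a) For every sample, $\Delta_n\le c_0r_n$ if $L(n)\ge r_n$, and in particular under (S). Under (A), $\Delta_n+2L(n)\le(c_0+2)r_n$.*

*b) In both cases $\hat Q_{ENB}$ is an AMLE, whatever $\mathbf q$ is. If H2 holds, $\hat Q_{ENB}\to Q_0$ weakly a.s.*

**Proof:** Lemma 2.2 with $G=\hat Q_{MLE}$ and $H=0$ gives $Q'\in\mathcal P_{r_n}$ with $\mathcal L(Q')\ge\mathcal L(\hat Q_{MLE})-c_0r_n$. This proves a). For every $j$,
$$r_n\le K(n)\le j+1+\#\{i:X_i>j\}.$$
The law of large numbers gives $\limsup r_n/n\le P(X_1>j)$ a.s. Let $j\to\infty$ to obtain b).

Q.E.D.

## 3 Efficient estimation of the probabilities of a PSD mixture

From now on $\mathbf q=p_{Q_0}$ and (2.2) holds. We require that part of $Q_0$ cannot be approximated too well by finite sets.

**H3:** *There are $B>0$ and a compact interval $J\subset(0,R)$, with $Q_0((\max J,R))>0$, such that*
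$$\int_J\operatorname{dist}(\theta,S)\,Q_0(d\theta)\ge N^{-B}$$
*for every $N\ge2$ and every nonempty set $S$ of at most $N$ points.*

H3 holds if $Q_0$ has a nonzero absolutely continuous part. Indeed, on a suitable $J$ it dominates a nonzero measure with bounded density, and the integral is at least $c/N$. H3 also holds if $Q_0((\theta,\theta+\tau])\ge c\tau^\gamma$ for all subintervals of some interval, which is the type of condition previously imposed at the origin. To see this, integrate over the middle third of a longest gap of $S$ in $J$.

Under H3 the sample proportions are efficient. For if a centred $f\in L^2(\mathbf q)$ is orthogonal to all scores of the model, then $\sum_kf(k)a_k\theta^k=0$ for $Q_0$-almost all $\theta$. This series has radius of convergence larger than $\max J$ and infinitely many zeros in $J$, so $f=0$. Hence any estimator of $q_k$ that differs from $p_{n,k}$ by $o_P(n^{-1/2})$ is efficient, with limit law $N(0,q_k(1-q_k))$.

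Fix $0<\rho_0<\min J$ and $\max J<\rho_1<\rho_2<\rho_3<\rho_4<R$ with $Q_0((\rho_4,R))>0$. Write $\ell=\ln n$, and "w.h.p." for "with probability tending to one". Let $\tilde Q$ denote the MLE or the ENB estimator under (S) or (A). Put $\tilde p=p_{\tilde Q}$ and
$$\Lambda(z)=\sum_k\frac{p_{n,k}}{\tilde p(k)}\,a_kz^ke^{-b(z)},\qquad |z|<R.$$

The next lemma improves a nearly parametric fit to one of order $o(n^{-1/2})$, up to a common factor $\lambda$. The reason is that $\Lambda'$ nearly vanishes at many points. Polyanskiy, Wu (2020) used the relation between zeros and growth of the gradient in the opposite direction, to count the atoms of the MLE.

**LEMMA 3.1** *Assume H3. Suppose that w.h.p., for some random $c_n\in[1/2,2]$,*
$$\sum_{k\le\ell^2}|\tilde p(k)-c_np_{n,k}|\le\ell^Cn^{-1/2}.\tag{3.1}$$
*For the ENB estimator suppose also that w.h.p. $L(n)\le\sqrt n$ and $\sup_\Theta\Lambda\le\exp(\ell^C)$. Put $\lambda=\Lambda(0)$. Then there is $\beta>0$ such that, with $\delta_n=n^{-1/2}\exp(-\ell^\beta)$, w.h.p. $\lambda\le3$ and*
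$$\sup_{|z|\le\rho_2}|\Lambda(z)-\lambda|\le\delta_n,\qquad \max_{k\le\ell^\beta}\Big|\frac{p_{n,k}}{\tilde p(k)}-\lambda\Big|\le\delta_n.\tag{3.2}$$

**PROPOSITION 3.2** *Assume H1, H3 and $E\exp(X_1^\gamma)<\infty$ for some $\gamma>0$. Let $\tilde Q$ be the ENB estimator under (S) or (A), or the MLE. Then, for some $\beta'>0$, w.h.p.*
$$\sqrt n\,\sum_{k\ge0}|\tilde p(k)-p_{n,k}|\le\exp\big(-(\ln n)^{\beta'}\big).$$

The moment condition holds for every $Q_0$ with compact support in $[0,R)$.

**Proof:** Let $M=(2\ell)^{1/\gamma}$, so that $P(X_1>M)\le Cn^{-2}$. W.h.p. $M_n\le M$, and then $L(n)$ and $\Delta_n$ are at most $\ell^C$ by Proposition 2.3. For the MLE read $\Delta_n=0$ below.

Put $x_i=\tilde p(X_i)/p_{\hat Q_{MLE}}(X_i)$. By (2.1), $\sum x_i\le n$, so $\sum(x_i-1-\ln x_i)\le\Delta_n$. The terms are nonnegative, so $x_i\ge e^{-1-\Delta_n}$. Using (2.1) again, $\sup_\Theta\Lambda\le e^{1+\Delta_n}$.

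Let $h^2=\sum_k(\sqrt{p_{n,k}}-\sqrt{\tilde p(k)})^2$. Since $\mathcal L(\tilde Q)\ge\mathcal L(Q_0)-\Delta_n$, on $\{M_n\le M\}$ we have
$$h^2\le\sum_kp_{n,k}\ln\frac{p_{n,k}}{\tilde p(k)}\le\sum_{k\le M}\frac{(p_{n,k}-q_k)^2}{q_k}+P(X_1>M)+\frac{\Delta_n}n.$$
The last sum has expectation at most $(M+1)/n$. Hence w.h.p. $h\le\ell^Cn^{-1/2}$, and Lemma 3.1 applies with $c_n=1$.

By the Cauchy–Schwarz inequality,
$$E_n:=\sum_{k>\ell^\beta}|\tilde p(k)-p_{n,k}|\le h^2+2h\Big(\sum_{k>\ell^\beta}p_{n,k}\Big)^{1/2},$$
and the sum on the right has expectation at most $C\exp(-\ell^{\beta\gamma})$. Both sequences have total mass one, so (3.2) gives $|\lambda-1|\sum_{k\le\ell^\beta}\tilde p(k)\le\delta_n+E_n$. Therefore $\sum_k|\tilde p(k)-p_{n,k}|\le2\delta_n+2E_n$. Any positive $\beta'<\min(\beta,\beta\gamma,1)$ will do.

Q.E.D.

## 4 Poisson mixtures with heavy tails and concluding remarks

In this section $b(\theta)=\theta$. Then $D(u,s)$ is a gamma distribution, its mean and centre coincide, and
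$$f_{u,s}(k):=p_{D(u,s)}(k)=\frac{\Gamma(s+k)}{\Gamma(s)\,k!}\,\frac{u^s}{(1+u)^{s+k}}.$$
We use the elementary bounds
$$p_\theta(k)\le e^{-(\sqrt\theta-\sqrt k)^2},\qquad \bar p(k)\ge\frac c{\sqrt{k+1}},\qquad p_\theta(k)\le e^{-k}\bar p(k)\ \text{ if }k\ge10\,\theta.\tag{4.1}$$

**LEMMA 4.1** *Let $\mu=s/u$. Uniformly in $u\ge u_0$:*

*a) $\sum_kf_{u,s}(k)\exp(c|k-\mu|/\sqrt{1+\mu})\le C$.*

*b) With the derivative taken at fixed $\mu$,*
$$|u\,\partial_u\ln f_{u,u\mu}(k)|\le\frac1u\Big(\frac k\mu+\frac{(k-\mu)^2}{2\mu}\Big).$$

*c) If $k\to\infty$ and $\mu/k\to1$, then $f_{u,s}(k)\le(1+o(1))\sqrt{u/(2\pi k(1+u))}$, with asymptotic equality if $\mu=k$.*

Put
$$T=\ell^{20},\qquad U=10\,T\ell,\qquad w(x)=e^{-x/T}.$$
Part c) of the next lemma says that little likelihood can be gained by changing the ENB estimator on $[0,2U]$, however large $\Delta_n$ is.

**LEMMA 4.2** *Assume H3 and let $\tilde Q=\hat Q_{ENB}$ under (A). The following hold w.h.p.*

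*a) The components with mean in $[\rho_0,\rho_1]$ have total mass at least $c$. Moreover $\tilde p(X_i)\ge c\,\bar p(X_i)/n$ for all $i$, so that $\sup_\Theta\Lambda\le Cn$.*

*b) Let $\tilde Q_1$ be the sum of the components with mean at most $U$, and $\tilde Q_2=\tilde Q-\tilde Q_1$. Then $\tilde Q_1((2U,\infty))\le n^{-5}$, $\int w\,d\tilde Q_2\le n^{-5}$ and $\tilde Q_2(\Theta)=o(1)$.*

*c) Let $Q=G+H+\sigma$ be a probability. Suppose that $G$ is a positive measure on $[0,2U]$, that $H$ is a sum of at most $L(n)$ components with $H(\Theta)\le1/2$, and that $|\sigma|(\Theta)\le n^{-4}$. If $p_Q(X_i)\ge n^{-2}\bar p(X_i)$ for all $i$, then $\mathcal L(Q)\le\mathcal L(\tilde Q)+CU$.*

*d) If $EX_1^\alpha<\infty$ with $\alpha>0$, then $L(n)+\Delta_n\le n^{1/(1+2\alpha)}\ell^2$.*

The next two lemmas follow the plan of Han, Martínez León, Qian (2026). One perturbs the estimator towards the truth with a weight $w$, and compares weighting before and after mixing. We prove the version needed here, which allows for the factor $c_n$ in (3.1).

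**LEMMA 4.3** *For a probability $Q$ put $g=p_Q+n^{-4}$ and $\|f\|^2=\sum_{k\le10U}f(k)^2w(k)/g(k)$. For $n$ larger than an absolute constant, every signed measure with $|\sigma|(\Theta)\le3$ satisfies*
$$\|p_{w\sigma}/w-p_\sigma\|\le\tfrac1{10}\|p_\sigma\|+n^{-1}.$$

**LEMMA 4.4** *Under H3, with no condition on the tails, (3.1) holds w.h.p. for the MLE and for the ENB estimator under (A).*

**PROPOSITION 4.5** *Consider Poisson mixtures, and define $\hat Q_{ENB}$ by (2.2) and (A).*

*a) Under H3, $\sqrt n\,(p_{\hat Q_{MLE}}(k)-p_{n,k})\to0$ in probability for every $k$.*

*b) Under H3, if $EX_1^\alpha<\infty$ for some $\alpha>1/2$, then $\sqrt n\,(p_{\hat Q_{ENB}}(k)-p_{n,k})\to0$ in probability for every $k$.*

*c) For every $\alpha\in(0,1/2)$ there is an absolutely continuous $Q_0$ with $EX_1^\alpha<\infty$ such that, along a subsequence, $\sqrt n\,(p_{\hat Q_{ENB}}(k)-q_k)\to-\infty$ in probability for every $k$.*

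**Proof:** All statements are meant w.h.p.

a) Lemmas 4.4 and 3.1 give (3.2). By consistency the MLE has an atom in $[\rho_0,\rho_1]$, where $\Lambda=1$. Hence $|\lambda-1|\le\delta_n$.

b) Lemmas 4.2, 4.4 and 3.1 give (3.2). It remains to prove $\lambda=1+o(n^{-1/2})$. Write $\tilde Q=\sum_l(\nu_l/n)D_l$, with $D_l=D(u_l,s_l)$ and mean $\mu_l$. Put
$$\tau_{il}=\frac{\nu_l\,f_{u_l,s_l}(X_i)}{n\,\tilde p(X_i)},\qquad n_l=\sum_i\tau_{il}=\nu_l\int\Lambda\,dD_l.$$
Then $\sum n_l=\sum\nu_l=n$. Call a component *large* if $\nu_l\ge\ell^3$, and *small* otherwise.

*Large components with $\mu_l\le\rho_1$.* Lemma 2.1 c) gives $D_l((\rho_2,\infty))\le Ce^{-c\ell^3}$. With (3.2) and $\Lambda\le Cn$, this yields
$$|n_l-\lambda\nu_l|\le2\delta_n\nu_l.\tag{4.2}$$

*Large components with $\mu_l\ge\rho_0$.* Their parameter $y$ is positive, since $s_l\ge\rho_0\ell^3>s_0$. If $y=t_n$, then (2.2) gives $s_l>(1+u_l)M_n$. In that case
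$$\partial_s\ln f_{u_l,s_l}(X_i)\le X_i/s_l-1/(1+u_l)<0$$
for all $i$, which contradicts optimality. Thus $0<y<t_n$, and the sizes of these components can be varied with their means and their sum fixed. So there is a multiplier $\lambda'$ such that, for each of them,
$$n_l+\sum_i\tau_{il}\,\nu_l\,\partial_u\ln f_{u,u\mu_l}(X_i)\big|_{u=u_l}=\lambda'\nu_l.$$

We have $M_n\le n^{2/\alpha}$, so $\tilde p(X_i)\ge n^{-C}$. By Lemma 4.1 a) and b), the terms with $|X_i-\mu_l|>C_1\ell\sqrt{\mu_l}$ contribute at most $1$ in total, if $C_1$ is large enough. Applying Lemma 4.1 b) to the other terms gives
$$|n_l-\lambda'\nu_l|\le C\ell^2\,n_l/\nu_l+1.\tag{4.3}$$
By Lemma 4.2 a), some component has mean in $[\rho_0,\rho_1]$ and size at least $cn/L(n)$. It satisfies both (4.2) and (4.3), so
$$|\lambda'-\lambda|\le2\delta_n+C\ell^2L(n)/n.$$
In particular $\lambda'\le4$. Since $\nu_l\ge\ell^3$, (4.3) now gives $n_l\le C\nu_l$, and then $|n_l-\lambda'\nu_l|\le C\ell^2$.

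*Small components.* Their sizes add up to at most $L(n)\ell^3$. Multiply them by $e$ and renormalize $\tilde Q$. Since $\ln(1+(e-1)x)\ge x$ on $[0,1]$, the log-likelihood changes by at least $\sum_{\rm small}(n_l-2\nu_l)$. The change is at most $\Delta_n$. Hence $\sum_{\rm small}n_l\le\Delta_n+2L(n)\ell^3$.

Summing $n_l-\lambda\nu_l$ over all components and using Lemma 4.2 d), we obtain
$$n|1-\lambda|\le C\big(n\delta_n+L(n)\ell^3+\Delta_n\big)=o(\sqrt n).$$

c) Choose $\gamma$ with $1/2<\gamma<1/(1+2\alpha)$. For integers $n_j$ put $A_j=n_j^\gamma\ln^4n_j$. Let the $n_j$ increase so fast that
$$\sum_jn_j^{\gamma-1}A_j^{2\alpha}<1,\qquad 2A_{j-1}^2\le\ln n_j,\qquad n_j\sum_{i>j}n_i^{\gamma-1}\to0.$$
Let $Q_0$ spread mass $n_j^{\gamma-1}$ uniformly on $[A_j^2,2A_j^2]$ for each $j$, and the remaining mass uniformly on $[1,2]$. Then H3 holds and $EX_1^\alpha\le\int\theta^\alpha dQ_0<\infty$.

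Take $n=n_j$ and $A=A_j$. Then $(1+o(1))n^\gamma$ observations come from the $j$th block and lie in $[A^2/2,3A^2]$. All others are at most $\ell^2$. Call an observation from the block *isolated* if no other observation is within $3A\ell^2$ of it. Within the block each integer has probability at most $A^{-2}$, so the probability of not being isolated is $O(n^\gamma\ell^2/A)=O(\ell^{-2})$. The number $N$ of isolated observations is therefore $(1+o(1))n^\gamma$.

To each isolated $X_i$ attach the group of components with mean within $A\ell^2$ of it, and let $x_i$ be their total size. The groups are disjoint. By Lemma 4.1 a), $f_{u,s}(k)\le Ce^{-c\ell^2}$ whenever $k\le3A^2$ and $|k-s/u|>A\ell^2$. On the other hand, $\tilde p\ge n^{-3}$ at every observation. So each group is nonempty, and its relative contribution to $\tilde p$ at any other observation is smaller than every power of $1/n$. By Lemma 4.1 c),
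$$\tilde p(X_i)\le(1+o(1))\frac{\chi(x_i)}{n\sqrt{2\pi X_i}},\qquad\chi(x)=x\sqrt{\frac{u_0+x}{1+u_0+x}}.$$

The function $\phi(x)=\ln\chi(x)-x$ is strictly concave, with $\phi'(1)>0$ and $\phi'(\infty)=-1$. It attains its maximum at some $x_*>1$. We claim that the average $\bar x$ of the $x_i$ is at least $x_*-o(1)$.

Suppose $\bar x<x_*$. Replace each group by one component of size $x_*$ and mean $X_i$, which (2.2) allows. Restore the total mass by multiplying $\tilde Q_1$ by $1-t$, where $t=(1+o(1))(x_*-\bar x)N/n$. By Lemma 4.2 a) and b), the resulting probability $Q$ satisfies the conditions of Lemma 4.2 c). Lemma 4.1 c) and the concavity of $\ln\chi$ give
$$CU\ge\mathcal L(Q)-\mathcal L(\tilde Q)\ge\sum_{i\text{ isolated}}\ln\frac{\chi(x_*)}{\chi(x_i)}+n\ln(1-t)-o(N)\ge N\big(\phi(x_*)-\phi(\bar x)-o(1)\big).$$
Since $U=o(N)$, the claim follows.

The groups give negligible probability to $\{k\le\ell^2\}$. Hence
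$$\sum_{k\le\ell^2}\tilde p(k)\le1-(x_*-o(1))\,n^{\gamma-1},\qquad\sum_{k\le\ell^2}p_{n,k}=1-(1+o(1))\,n^{\gamma-1}.$$
As $\gamma>1/2$, Lemma 4.4 forces $c_n\le1-(x_*-1-o(1))n^{\gamma-1}$. A second use of (3.1) gives, for fixed $k$,
$$\tilde p(k)-q_k\le-(x_*-1-o(1))\,q_k\,n^{\gamma-1}.$$

Q.E.D.

The proof shows why efficiency is lost. A heavier component is also narrower, so the ENB estimator gives an isolated observation, on average, mass at least about $x_*/n$ in place of $1/n$. The excess is taken from the bulk of the distribution. It matters once there are many more than $\sqrt n$ isolated observations.

Some cases are not settled here. Proposition 4.5 leaves out $\alpha=1/2$, the rule (S) and families other than the Poisson. H3 excludes finite mixtures. For compact $\Theta$, or tuning parameters that grow arbitrarily slowly, Proposition 2.3 does not apply and the result of PR remains the available one.

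## A Appendix

A quantity is called *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in the variables involved.

### Proof of Lemma 2.1

Put $\eta=\ln\theta$ and $\psi(\eta)=b(e^\eta)$. Under $D(u,s)$, $\eta$ has density proportional to $e^{-V}$, where $V=u\psi-s\eta$. The function $V$ is convex and tends to infinity at both ends of $(-\infty,\ln R)$. Let $\eta_0$ be its minimizer.

a) Integration by parts gives $EV'=0$ and $E[(\eta-\eta_0)V']=1$. The first identity gives $uE\psi\le uE\psi'=s$. The second gives $EV\le\min V+1$ by convexity, a known inequality for log-concave densities (see Bobkov, Madiman (2011)).

Let $\kappa=ux/s\in[0,1]$, so that $u(\psi-x\eta)=\kappa V+(1-\kappa)u\psi$. Since $\psi\ge0$, the expectation of this function exceeds its infimum by at most $\kappa+(1-\kappa)s$. Either $\kappa=1$ or $s=s_0$, so the excess is at most $1\vee s_0$.

b) Let $W=V-\min V$. Convexity gives $\beta W(\eta)\ge W(\eta_0+\beta(\eta-\eta_0))$, so $\int e^{-\beta W}\le\beta^{-1}\int e^{-W}$. Also $e^{-\beta W}\ge e^{-W}$.

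c) The family has a monotone likelihood ratio in $s$. On an interval of fixed length around $\eta_0=\ln\vartheta$ we have $c\le\psi''\le C$. Hence $\int e^{-W}\ge c/\sqrt u$ and, by convexity, $W\ge cu(x^2\wedge|x|)$ everywhere.

Q.E.D.

### Proof of Lemma 2.2

We may assume $\mathcal L(Q)>-\infty$. Let $G$ have masses $\omega_l$ at points $\vartheta_l$, with total mass $\omega$. Put
$$\tau_{il}=\frac{\omega_lp_{\vartheta_l}(X_i)}{p_Q(X_i)},\qquad n_l=\sum_i\tau_{il},\qquad N=\sum_ln_l\le n,\qquad x_l=\frac1{n_l}\sum_i\tau_{il}X_i,$$
with $x_l=0$ if $n_l=0$. Define
$$\nu_l=\frac{n\omega(n_l+1)}{N+r}\ge\frac{n_l+1}4,\qquad u_l=u_0+\nu_l,\qquad s_l=s_0\vee u_lx_l.$$
Then $0\le(s_l-s_0)/\nu_l\le(1+4u_0)M_n$. So $Q'=H+\sum_l(\nu_l/n)D(u_l,s_l)$ belongs to $\mathcal P_{r+j}$.

Apply Jensen's inequality with the weights $\tau_{il}$ and $1-\sum_l\tau_{il}$, as in the EM algorithm of Dempster, Laird, Rubin (1977). With Lemma 2.1 a) it gives
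$$\mathcal L(Q')-\mathcal L(Q)\ge\sum_{i,l}\tau_{il}\Big(\ln\frac{\nu_l}{n\omega_l}+\int\ln\frac{p_\theta(X_i)}{p_{\vartheta_l}(X_i)}\,dD(u_l,s_l)\Big)\ge\sum_ln_l\ln\frac{\nu_l}{n\omega_l}-(1\vee s_0)\sum_l\frac{n_l}{u_l}.$$
The last sum is at most $4r$. The preceding sum is zero if $N=0$, and otherwise at least
$$\sum_ln_l\ln\frac{n_l/N}{\omega_l/\omega}-N\ln(1+r/N)\ge-r.$$

Q.E.D.

### Proof of Lemma 3.1

All statements are meant w.h.p. Let $\epsilon_n$ be the right side of (3.1).

*Step 1: a first bound.* By consistency, $\tilde Q$ gives mass at least $c$ to a fixed compact subset of $(\rho_4,R)$. Hence $\tilde p(k)\ge c\,a_k\rho_4^k$ for all $k$. The identity
$$a(z)\big(c_n\Lambda(z)-1\big)=\sum_k\frac{c_np_{n,k}-\tilde p(k)}{\tilde p(k)}\,a_kz^k$$
then gives $|c_n\Lambda-1|\le C\epsilon_n$ on every fixed disc of radius less than $\rho_4$. Here the terms $k>\ell^2$ are negligible, and $a=e^b$ has no zeros. Thus $\lambda\le3$, and $|\Lambda'|+|\Lambda''|\le C\epsilon_n$ for $|z|\le\rho_3$.

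*Step 2: approximate zeros.* For the MLE let $Z$ be the set of atoms in $[\rho_0,\rho_1]$. By (2.1), $\Lambda'=0$ on $Z$.

For the ENB estimator let $Z$ be the set of centres in $[\rho_0,\rho_1]$ of components of size at least $n^{1/3}$. Such a component has $0<y<m(t_n)$, because $s\to\infty$, $y$ is bounded and $M_n\to\infty$. The likelihood equation for $s$ reads $\operatorname{Cov}(x,\Lambda(\theta))=0$ under $D(u,s)$, where $x=\ln(\theta/\vartheta)$ and $\vartheta$ is the centre. Write
$$\Lambda(\theta)=\Lambda(\vartheta)+\vartheta\Lambda'(\vartheta)x+\zeta.$$
By Step 1, $|\zeta|\le C\epsilon_nx^2$ for $x$ in a fixed neighbourhood of $0$. Elsewhere $|\zeta|\le\exp(\ell^C)(1+|x|)$. Lemma 2.1 c) gives $E\zeta^2\le C\epsilon_n^2u^{-2}$. It also gives $\operatorname{Var}x\ge c/u$, since the density is at most $C\sqrt u$. By the Cauchy–Schwarz inequality,
$$|\Lambda'(\vartheta)|\le C\epsilon_nn^{-1/6},\qquad\vartheta\in Z.\tag{A.1}$$

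*Step 3: $Z$ contains many separated points.* Let $\sigma=\tilde Q-c_nQ_0$ and $\sigma'(d\theta)=e^{b_1\theta}a(\theta)^{-1}\sigma(d\theta)$. Then $|\sigma'|(\Theta)\le3$. The function $\Phi(z)=\int e^{-zb_1\theta}\sigma'(d\theta)$ is analytic and bounded by $3$ for $\operatorname{Re}z>0$. For $|z-1|\le1/2$,
$$|\Phi(z)|=\Big|\sum_k\frac{b_1^k}{k!\,a_k}\,p_\sigma(k)(1-z)^k\Big|\le n^{-1/3},$$
by (3.1) and $E|p_{n,k}-q_k|\le n^{-1/2}$. Apply Hadamard's three circles theorem in the variable $(z-1)/(z+1)$, between the radii $1/5$ and $1$. It gives
$$|\Phi(j)|\le3\,n^{-1/(3(j+1))},\qquad j=1,2,\dots\tag{A.2}$$

Let $g(\theta)=\operatorname{dist}(\theta,Z\cup(\rho_0,\rho_1)^c)$. Define $h$ on $[0,1]$ by $h(e^{-b_1\theta})=g(\theta)a(\theta)e^{-b_1\theta}$, and $h=0$ elsewhere. Then $h(0)=0$ and $h$ has Lipschitz constant at most $C$. Its Bernstein polynomial of degree $d=\lfloor\ell^{1/3}\rfloor$ is within $Cd^{-1/2}$ of $h$. This polynomial has no constant term, and the absolute values of its coefficients add up to at most $C3^d$. By (A.2),
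$$\Big|\int g\,d\sigma\Big|\le Cd^{-1/2}+C3^dn^{-1/(3(d+1))}\le C\ell^{-1/6}.$$

For the MLE, $\int g\,d\tilde Q=0$. For the ENB estimator, $\int g\,d\tilde Q\le Cn^{-1/6}$. Indeed, the components of size less than $n^{1/3}$ have total mass at most $n^{-1/6}$. Each of the others has $\int g\,dD(u,s)\le Cu^{-1/2}$ by Lemma 2.1 c); if its centre is outside $[\rho_0,\rho_1]$, compare it stochastically with the one centred at the nearer endpoint. In both cases $\int g\,dQ_0\le C\ell^{-1/6}$.

Let $S$ be a maximal $\ell^{-1/6}$-separated subset of $Z$, with $N$ points. Applying H3 to $S\cup\{\rho_0,\rho_1\}$ gives $(N+2)^{-B}\le C\ell^{-1/6}$. Therefore
$$c\,\ell^{1/(6B)}\le N\le C\ell^{1/6}.$$

*Step 4: interpolation.* Let $P$ be the Lagrange polynomial interpolating $\Lambda'$ on $S$. By (A.1), for $|z|\le\rho_3$,
$$|P(z)|\le CN(C\ell^{1/6})^N\epsilon_nn^{-1/6}\le\epsilon_nn^{-1/7}.$$
On this disc $\Lambda'-P$ is bounded by $C\epsilon_n$ and vanishes on $S$. Divide it by the $N$ Blaschke factors of the disc at these zeros. Each factor has modulus at most $e^{-c}$ for $|z|\le\rho_2$. The maximum principle gives
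$$|\Lambda'(z)|\le C\epsilon_ne^{-cN}+\epsilon_nn^{-1/7},\qquad|z|\le\rho_2.$$
Hence $|\Lambda-\lambda|\le n^{-1/2}\exp(-c\ell^{1/(6B)})$ there.

The $k$th Taylor coefficient of $a\cdot(\Lambda-\lambda)$ is $a_k(p_{n,k}/\tilde p(k)-\lambda)$. Cauchy's inequality and $a_k\ge b_1^k/k!$ give (3.2) for any positive $\beta<1/(6B)$.

Q.E.D.

### Proof of Lemma 4.1

a) For $|t|$ smaller than a constant depending on $u_0$,
$$\sum_kf_{u,s}(k)e^{t(k-\mu)}=e^{-t\mu}\big(1-(e^t-1)/u\big)^{-s}\le e^{C\mu t^2}.$$
Take $t=\pm c/\sqrt{1+\mu}$.

b) The derivative in question equals
$$\sum_{j=0}^{k-1}\frac s{s+j}-s\ln(1+1/u)+\frac{s-ku}{1+u}.$$
Replacing the sum by $s\ln(1+k/s)$ changes it by at most $k/s$. The resulting function of the real variable $k\ge0$ vanishes at $\mu$, together with its derivative. Its second derivative is at most $1/s$ in absolute value.

c) We have $u^s(1+u)^{-s-k}\le s^sk^k(s+k)^{-s-k}$, with equality if $\mu=k$. Stirling's formula then gives $f_{u,s}(k)\le(1+o(1))\sqrt{s/(2\pi k(s+k))}$, with asymptotic equality if $\mu=k$. Finally, $s/(s+k)\sim u/(1+u)$.

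Q.E.D.

### Proof of Lemma 4.2

By the definition of (A),
$$\mathcal L(Q')\le\mathcal L(\tilde Q)+2r\qquad\text{for all }Q'\in\mathcal P_{L(n)+r}.\tag{A.3}$$

a) Proposition 2.3 gives $L(n)=o(n)$ a.s. The components of size at most $\sqrt{n/L(n)}$ therefore have total mass $o(1)$. By Lemma 2.1 c), the larger ones with mean outside $[\rho_0,\rho_1]$ give mass $o(1)$ to a small fixed neighbourhood of $J$. Since $Q_0(J)>0$, consistency shows that the larger ones with mean in $[\rho_0,\rho_1]$ have mass at least $c$.

Multiply the sizes of these last components by $1-t$, keeping their means, so as to release mass $1/n$. Then $t\le C/n$, and they are still components. By Lemma 2.1 b) the modified measure is at least $(1-t)^2\tilde Q$.

Fix $i$ and add a component of size $1$ with $s=s_0\vee uX_i$. By Lemma 2.1 a) and Jensen's inequality, it contributes at least $c\,\bar p(X_i)/n$ at $X_i$. Now (A.3) gives
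$$2(n-1)\ln(1-t)+\ln\frac{c\,\bar p(X_i)}{n\,\tilde p(X_i)}\le2,$$
which is the required lower bound.

b) If $s/u\le U$, Chernoff's bound gives $D(u,s)((2U,\infty))\le2^se^{-uU}\le n^{-5}$. If $s/u>U$, then
$$\int w\,dD(u,s)=(1+1/(uT))^{-s}\le e^{-U/(2T)}=n^{-5}.$$
Consistency gives $\int w\,d\tilde Q\to1$, and so $\tilde Q_1(\Theta)\to1$.

c) Rescale $G$ to have mass $1-H(\Theta)$. This changes it by at most $n^{-4}$ in total variation. By Carathéodory's theorem, there is a measure $G'$ on $[0,2U]$ with at most $20U+3$ atoms, the same mass, and the same mixture probabilities for $k\le20U$. By (4.1), $p_\theta(k)\le n^{-4}\bar p(k)$ for $\theta\le2U$ and $k>20U$. Therefore
$$p_{G'+H}(X_i)\ge p_Q(X_i)-3n^{-4}\bar p(X_i)\ge(1-3n^{-2})\,p_Q(X_i).$$
Apply Lemma 2.2 to $G'+H$, and then (A.3).

d) We match moments on quadratically spaced cells, as in Shen, Wu (2022). Let $\kappa=\lceil n^{1/(1+2\alpha)}\rceil$ and $d=\lceil\ell\rceil$. W.h.p. at most $\kappa\ell$ observations exceed $\kappa^2/4$, and $M_n\le n^{2/\alpha}$. Then $p_{\hat Q_{MLE}}(X_i)\ge n^{-C}$ by (2.1).

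On each cell $[j^2,(j+1)^2)$, $0\le j<\kappa$, replace $\hat Q_{MLE}$ by a measure with at most $d+1$ atoms and the same moments of orders $0,\dots,d-1$. We have $|\partial_\theta^dp_\theta(k)|\le2^d$. We also have $|\partial_\theta^dp_\theta(k)|\le\sqrt{d!/\theta^d}$, by the Charlier identity $\sum_k(\partial_\theta^dp_\theta(k))^2/p_\theta(k)=d!/\theta^d$. By Taylor's formula, the replacement changes each probability by at most $2\cdot3^d/\sqrt{d!}$, which is negligible.

On $[\kappa^2,\infty)$ use at most $\kappa\ell+2$ atoms, preserving the mass and the probabilities of the observations above $\kappa^2/4$. At the other observations this part contributes at most $e^{-\kappa^2/4}$.

We obtain a probability $G$ with at most $C\kappa\ell$ atoms and $\mathcal L(G)\ge\mathcal L(\hat Q_{MLE})-1$. Lemma 2.2 and the definition of (A) give $\Delta_n+2L(n)\le C\kappa\ell$.

Q.E.D.

### Proof of Lemma 4.3

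Put $v=p_\sigma$ and $x_k=|v(k)|\sqrt{w(k)/g(k)}$. Since $w(k)\le n^{-100}$ for $k>10U$, we have $(\sum_{k\ge0}x_k^2)^{1/2}\le\|v\|+n^{-2}$. We must bound the norm of
$$\zeta(k)=\int\big(e^{-(\theta-k)/T}-1\big)p_\theta(k)\,\sigma(d\theta).$$

*The range $k+1\le T/\ell$.* Expanding the exponential gives
$$\zeta(k)=(e^{k/T}-1)v(k)+e^{k/T}\sum_{j\ge1}\binom{k+j}j(-T)^{-j}v(k+j).$$
Here $\binom{k+j}jT^{-j}\le\ell^{-j}$. Split the integral defining $p_Q(k+1)$ at $\theta=20\ell(k+1)$. By (4.1) this gives $g(k+1)\le20\ell\,g(k)$. Also $w(k)\le2w(k+1)$. Hence
$$|\zeta(k)|\sqrt{w(k)/g(k)}\le2\ell^{-1}x_k+2\sum_{j\ge1}(40/\ell)^{j/2}x_{k+j}.$$
By Minkowski's inequality, this range contributes at most $C\ell^{-1}\sum x_k^2$ to $\|\zeta\|^2$.

*The range $T/\ell-1<k\le10U$.* Let $h=\lfloor\ell^8\rfloor$, $d=\lceil\ell\rceil$, $W=\{\theta:|\theta-k|\le\ell\sqrt k\}$ and $\xi=h\ln(\theta/k)$. Then $|\xi|\le1$ on $W$. For $0\le i\le h$, $p_\theta(k+i)$ is negligible outside $W$ by (4.1), and
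$$e^{i\xi/h}p_\theta(k)=\gamma_i\,p_\theta(k+i),\qquad\gamma_i=\prod_{j=1}^i(1+j/k)\in[1,2].$$
In particular $g(k+i)\le Cg(k)$. Also $w(k)\le Cw(k+i)$. Consider the polynomial
$$P(t)=\sum_{j=0}^d\frac{t^j}{j!}\int_W\xi^jp_\theta(k)\,\sigma(d\theta).$$
Up to a negligible term, $|P(i/h)|\le2|v(k+i)|$.

Markov's inequality for polynomials states that $\|P'\|_\infty\le2d^2\|P\|_\infty$ on $[0,1]$. Since $h\ge4d^2$, it gives $\|P\|_\infty\le2\max_i|P(i/h)|$. Iterating it gives
$$\Big|\int_W\xi^jp_\theta(k)\,d\sigma\Big|=|P^{(j)}(0)|\le(2d^2)^j\|P\|_\infty,\qquad j\le d.$$

Now $e^{-(\theta-k)/T}-1=\exp(-k(e^{\xi/h}-1)/T)-1$. This entire function of $\xi$ vanishes at $0$ and is bounded by $C$ for complex $|\xi|\le h/(100\ell)$. Its $j$th Taylor coefficient is thus at most $C(100\ell/h)^j$. The terms $j>d$ are negligible. So is the integral outside $W$, because $e^{k/T}\le n^{100}$. Up to a negligible term,
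$$|\zeta(k)|\le C\ell^3h^{-1}\max_{0\le i\le h}|v(k+i)|.$$
Bound the squared maximum by the sum of squares. This range then contributes at most $C\ell^6h^{-1}\sum x_k^2$ to $\|\zeta\|^2$, plus a negligible term. Since $\ell^6/h\to0$, the lemma follows.

Q.E.D.

### Proof of Lemma 4.4

Let $c_n=\int w\,d\tilde Q/\int w\,dQ_0$, which tends to $1$ by consistency. Put
$$\sigma=c_nQ_0-\tilde Q,\qquad Q=\tilde Q+\tfrac12w\sigma.$$
Then $\int w\,d\sigma=0$, $Q$ is a probability, and $Q\ge\tilde Q/2$. By (2.1) or Lemma 4.2 a), $p_Q(X_i)\ge c\,\bar p(X_i)/n$. Moreover
$$\mathcal L(Q)-\mathcal L(\tilde Q)\le CU.\tag{A.4}$$
This is clear for the MLE. For the ENB estimator, apply Lemma 4.2 b) and c) with $H=\tilde Q_2$ and with $G$ the restriction of $(1-w/2)\tilde Q_1+c_nwQ_0/2$ to $[0,2U]$.

Use $g$ and the norm of Lemma 4.3 for this $Q$. From $\ln x\ge1-1/x$,
$$\frac2n\big(\mathcal L(Q)-\mathcal L(\tilde Q)\big)\ge\sum_kp_{n,k}\frac{p_{w\sigma}(k)}{p_Q(k)}=\sum_{k\le10U}p_{w\sigma}(k)\Big(\frac{p_{n,k}}{g(k)}-\frac1{c_n}\Big)+O(n^{-2}).$$
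The equality uses three facts.

* We have $|p_{w\sigma}|\le2p_Q$, and $p_Q(k)\ge n^{-2}$ at each observed $k\le10U$. So $p_Q$ may be replaced there by $g$.
* By (4.1) and $w(U)=n^{-10}$, $|p_{w\sigma}(k)|\le Cn^{-10}\bar p(k)$ for $k>10U$. So these $k$ may be dropped.
* For the same reason, $\sum_{k\le10U}p_{w\sigma}(k)=-\sum_{k>10U}p_{w\sigma}(k)=O(n^{-10})$.

Put $f=p_{w\sigma}/w$ and $z(k)=p_{n,k}-q_k$. Then $c_np_{n,\cdot}-g=p_\sigma-\frac12wf+c_nz-n^{-4}$. So (A.4) gives
$$\langle f,\;p_\sigma-\tfrac12wf+c_nz\rangle\le CU/n.$$
Lemma 4.3 implies $\|f-p_\sigma\|\le\frac19\|f\|+2/n$. Since $w\le1$, we obtain
$$\tfrac13\|f\|^2\le\|f\|\,(2\|z\|+2/n)+CU/n.$$

For $k\le10U$ and $\theta>k+T$, (4.1) gives $p_\theta(k)\le n^{-4}$. Hence
$$g(k)\ge\frac{c_n}{2e}\,w(k)(q_k-n^{-4})+n^{-4}\ge c\,w(k)q_k.$$
Thus $\|z\|^2\le C\sum_{k\le10U}z(k)^2/q_k$, and this sum has expectation at most $(10U+1)/n$. It follows that w.h.p. $\|f\|$, and hence $\|p_\sigma\|$, is at most $\ell^Cn^{-1/2}$.

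By the Cauchy–Schwarz inequality, $\sum_{k\le\ell^2}|c_nq_k-\tilde p(k)|\le2\|p_\sigma\|$. Finally $E\sum_{k\le\ell^2}|z(k)|\le2\ell\,n^{-1/2}$, and (3.1) follows.

Q.E.D.
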